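# The (1+1)–EA on the Maximum Norm: Nearly Linear Time with Nonspherical Cauchy Mutations, Superpolynomial Time with Gaussian Mutations

Claude

*Autonomous unpublished manuscript*

## Abstract

On the sphere model, Rudolph ranked Gaussian mutations first, spherical Cauchy mutations second, and Cauchy mutations with independent components last. It is shown here that on another norm the last of these beats the other two by a superpolynomial factor. The (1+1)–EA with a single step size and a starting point drawn uniformly from $[-1,1]^\ell$ is analyzed on $f(x)=\max_i|x_i|$ as $\ell\to\infty$. With Gaussian or spherical Cauchy mutations, every step size rule needs $\exp(\Omega(\sqrt{\ell/\log\ell}))$ iterations to halve $f$ with constant probability. With independent Cauchy components and any fixed $\varepsilon>0$, a rule that uses only the current value of $f$ needs at most $\ell^{1+\varepsilon}$ iterations per order of magnitude. This holds with high probability for polynomially many orders of magnitude. The exponent 1 is optimal, and no other Student distribution with independent components attains it.

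## 1 Introduction

Heavy-tailed mutations are commonly regarded as a trade: they help an evolutionary algorithm (EA) to leave a local minimum, and they slow down the approach to one. The theoretical reference for the second half of this view is Rudolph [1], who studied the sphere model $x'x$ on $\mathbb R^\ell$. From one-step asymptotics and an experiment he concluded that the running time is linear in $\ell$ for Gaussian and spherical Cauchy mutations, but quadratic for nonspherical Cauchy mutations, whose components are independent. Independent components with finite fourth moments match the asymptotic Gaussian one-step rate [2].

The known benefits of nonspherical Cauchy mutations mainly concern separable multimodal functions [3, 4]. Yao, Liu and Lin [5] also observed a benefit on the maximum norm, in experiments with a population-based algorithm in dimension 30.

The rigorous theory of the Gaussian (1+1)–EA gives linear convergence on the sphere [6] and on smooth strongly convex functions [7]. The general lower bounds, which permit arbitrary step size control, are linear in $\ell$ [7, 8]. Glasmachers [9] showed that success-based step size control can converge prematurely at nonsmooth points, but this concerns one particular type of control. We know of no earlier superpolynomial lower bound on a convex function that covers all step size rules from a random start.

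This paper considers the convex objective function

$$f(x)=\|x\|_\infty=\max_i|x_i| .$$

Think of the coordinates as particles between two walls at $\pm f$. Every success moves the walls inwards. Gaussian particles cannot get out of the way, so they pile up and successes become rare. Particles with very heavy tails do get away, but they require steps so small that the walls move slowly. The Cauchy distribution lies exactly between these two failures.

Three ideas in the proofs have precedents elsewhere. Excluding the first violation of a concave barrier is modeled on Kiselev, Nazarov and Volberg [10]. The chain in Section 3.3 is a discrete relative of the censored stable processes of [11]. The random subset argument in Section 3.4 is of the kind used for stable sample compression [12].

Section 2 proves the lower bound, and Section 3 the upper bound for nonspherical Cauchy mutations. Section 4 shows that their tail index is the only optimal one in the Student family. Section 5 concludes.

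## 2 Stagnation Under Gaussian and Spherical Cauchy Mutations

The starting point $\theta_0$ is always uniform on $[-1,1]^\ell$. In iteration $t$ the (1+1)–EA draws a fresh vector $Z$ and replaces $\theta_t$ by $\theta_t+\eta_tZ$ if this lowers $f$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed parameters $s$ and $\varepsilon$ below.

**Definition 1**
A *step size rule* is any procedure that chooses the scalar $\eta_t>0$ before $Z$ is drawn. It may use random numbers and the complete history, including the position of $\theta_t$ relative to the optimum. □

### 2.1 The Distribution of an Accepted Mutation

Let the components of $Z$ be independent with a symmetric density $q$ that decreases on $[0,\infty)$. Put $M=f(\theta)$ and $p_i=\mathsf P\{|\theta_i+\eta Z_i|<M\}$. The success probability is $\prod_ip_i$. Given a success, the components $Y_i$ of the offspring are *independent*, with densities

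$$\frac{1}{\eta\,p_i}\,q\Big(\frac{y-\theta_i}{\eta}\Big)\,1\{|y|<M\}. \tag{1}$$

For a budget of $T$ iterations put $k=\log(\ell T)$. The *cautious* EA rejects every offspring that was generated with success probability below $e^{-k}$. It agrees with the original EA for $T$ iterations except with probability $1/\ell$. If $k\le\ell/2$, then every step it can accept satisfies

$$\sum_i(1-p_i)\le k,\qquad \mathsf P\{|\eta Z_1|<M\}\ge e^{-k/\ell},\qquad p_i\ge\tfrac14 . \tag{2}$$

The last two inequalities follow from $\frac12\mathsf P\{|\eta Z_1|<M\}\le p_i\le\mathsf P\{|\eta Z_1|<M\}$.

### 2.2 A Bound for Arbitrary Step Size Rules

**Theorem 1**
Let $\ell\ge3$, $T\ge1$ and $k=\log(\ell T)$. Under every step size rule,

$$\mathsf E[f(\theta_T)]\ge1-C\,\Gamma/\ell ,$$

where

- $\Gamma=k^2\log\ell$ if $Z$ is standard Gaussian or spherical Student, including spherical Cauchy;
- $\Gamma=\ell^{1/s}k^{2-1/s}$ if $Z$ has independent Student components with $s>1$ degrees of freedom.

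**Proof:** A spherical Student vector is a Gaussian vector times an independent positive scalar, which can be absorbed into the rule. So the components may be assumed independent. We may also assume that $k\le\ell/2$, since otherwise the claim is trivial, and that the EA is cautious.

Consider a step obeying (2). Put $z_i=(M-|\theta_i|)/\eta$ and $\bar F(z)=\mathsf P\{Z_1>z\}$, so that $\sum_i\bar F(z_i)\le k$. We claim that

$$\sum_i\mathsf E[Z_1;Z_1>z_i]\le h_1,\qquad \sum_iq\big((z_i-a)^+\big)\le h_2\quad\text{for }0\le a\le1/h_2, \tag{3}$$

with $1\le h_1h_2\le C\Gamma$.

In the Gaussian case, $\mathsf E[Z_1;Z_1>z]=q(z)\le C(1+z)\bar F(z)$ and $q((z-a)^+)\le e^{az}q(z)$. Indices with $z_i>3\sqrt{\log\ell}$ contribute at most 1 to each sum. Hence $h_1=h_2=Ck\sqrt{\log\ell}$ will do. In the Student case, $q((z-a)^+)\le C\bar F(z)$ for $a\le1$, and $\mathsf E[Z_1;Z_1>z]\le C\bar F(z)^{1-1/s}$. Hölder's inequality gives (3) with $h_1=C\ell^{1/s}k^{1-1/s}$ and $h_2=Ck$.

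Now condition on success. By (1)–(3) and the symmetry of $q$,

$$\sum_i\big|\mathsf E[Y_i]-\theta_i\big|\le4\eta h_1 .$$

For $a=1/(16h_2)$ a union bound gives $\mathsf P\{f(Y)\ge M-a\eta\}\le8ah_2=1/2$. Therefore

$$\mathsf E[M-f(Y)]\ge\eta/(32h_2).$$

Let $K=\lceil256h_1h_2\rceil$. The claim is trivial if $K>\ell$. Otherwise select the $K$ coordinates that are initially largest in modulus. Let $S_t$ be their average at time $t$, each taken with its initial sign. The last two displays show that $S_t-f(\theta_t)/2$ is a submartingale. Since $S_T\le f(\theta_T)$ and $\mathsf E[S_0]\ge1-K/\ell$,

$$\tfrac12\mathsf E[f(\theta_T)]\ge\mathsf E[S_T-f(\theta_T)/2]\ge\tfrac12-K/\ell .\qquad\square$$

By Markov's inequality, $\mathsf P\{f(\theta_T)\le1/2\}\to0$ if $\log T=o(\sqrt{\ell/\log\ell})$ in the first case, or $\log T=o(\ell^{(s-1)/(2s-1)})$ in the second. In polynomial time, Gaussian mutations achieve an expected total improvement of only $O(\log^3\ell/\ell)$.

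## 3 Nearly Linear Time Under Nonspherical Cauchy Mutations

In this section the components are independent with density $q(z)=1/(\pi(1+z^2))$, and $Z$ denotes a single such variable. The dimension $\ell$ is assumed sufficiently large. A probability is *negligible* if it is $O(\ell^{-K})$ for every fixed $K$.

**Theorem 2**
Fix a sufficiently small $\varepsilon>0$. Let $\langle u\rangle$ be the largest integer power of $\ell^\varepsilon$ not exceeding $u$, and use the rule

$$\eta_t=\ell^{-1-\varepsilon}\,\langle f(\theta_t)\rangle .$$

For every integer $\Delta\ge1$, the (1+1)–EA with nonspherical Cauchy mutations and uniform start reaches $f<10^{-\Delta}$ within $\Delta\,\ell^{1+3\varepsilon}$ iterations, except with probability $\Delta\,\zeta_\ell$. Here $\zeta_\ell$ is negligible and independent of $\Delta$. □

The proof occupies the rest of the section. It repeatedly uses the Chernoff bound

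$$\mathsf P\{N\ge m\}\le(e\mu/m)^m, \tag{4}$$

valid whenever $\mathsf E[(1+u)^N]\le e^{u\mu}$ for all $u>0$. This covers adapted sums of $[0,1]$-valued variables whose conditional means total at most $\mu$. All union bounds range over polynomially many integer times, lengths and positions.

### 3.1 Reduction to a Particle System

An *epoch* is a maximal period of constant $\eta$. Within an epoch, measure length in units of $\eta$ and let $t$ count accepted mutations only. Call the coordinates $x_i(t)$ *particles*. Put

$$L=\ell^{1+\varepsilon},\qquad M_t=\max\{L,\|x(t)\|_\infty\},\qquad p_t(x)=\mathsf P\{|x+Z|<M_t\}.$$

The *walls* are at $\pm M_t$, and $M_0<\ell^{1+2\varepsilon}$. Given the past, the particles move independently, one at $x$ with density

$$q(z-x)\,1\{|z|<M_t\}/p_t(x),\qquad\text{where }p_t(x)\ge1/3. \tag{5}$$

The epoch ends when $\|x(t)\|_\infty<L$, but (5) defines the process for all $t$. The success probability is at least $e^{-3H_t}$, where

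$$H_t=\sum_i\big(1-p_t(x_i(t))\big).$$

Put $\nu=\log\ell$, $\omega=\log\log\nu$ and $A=\omega\nu$. Call a configuration *spread* if, for every $r>0$, each interval of length $r$ contains at most $\sqrt\nu+r\ell^{-\varepsilon/2}$ particles.

**Theorem 3**
If $x(0)$ is spread then, except with negligible probability, the following holds for all $t\le\ell^2$: each unit interval contains at most $A$ particles, and $H_t\le C\nu/\sqrt\omega$. □

**Proof of Theorem 2 from Theorem 3:** By (4), independent particles whose densities sum to at most $\ell^{-3\varepsilon/4}$ are spread, except with negligible probability. This applies at the start of the first epoch.

Consider an epoch with a spread start. By Theorem 3 and (5), the conditional densities of the $x_i(t+1)$ sum to at most $CA$. Thus, up to negligible probability, $\ell^\varepsilon x(t+1)$ is spread for all $t\le\ell^2$. Further dilation preserves this property. So the next epoch also starts spread, provided the present one ends by time $\ell^2$.

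For $d\ge0$ and $z\ge d-1$ we have $q(z)\le C\,\mathsf P\{Z>d\}$. Hence a step lowers $\|x\|_\infty$ by less than $\nu^{-2}$ with conditional probability at most $C\nu^{-2}H_t\le1/2$. Up to negligible probability, the epoch therefore ends within $4\nu^2\ell^{1+2\varepsilon}$ accepted steps, each of which takes at most $\nu^2e^{3H_t}=\ell^{o(1)}$ iterations. After $\Delta$ epochs, $f<\ell^{-\varepsilon\Delta}\le10^{-\Delta}$. □

### 3.2 Test Functions

Let $N_t(I)$ be the number of particles in $I$ at time $t$. Write $Y$ for the next position of a particle at $x$.

**Lemma 1**
Let $g_0,\dots,g_n$ be nonnegative functions with $g_0\ge1_I$ and $\mathsf E[g_{j-1}(Y)]\le g_j(x)$. Given the past at time $t-n$, the count $N_t(I)$ obeys (4) with $\mu=\sum_ig_n(x_i(t-n))$. The same holds for any subset of particles chosen at time $t-n$.

**Proof:** By conditional independence, $\prod_i(1+u\,g_{t-j}(x_i(j)))$ is a supermartingale for $t-n\le j\le t$. □

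If the hypothesis holds only for certain wall positions, the bound applies to the event that $N_t(I)\ge m$ and the walls stay in those positions. Define

$$\phi_a(x)=\min\{1,a^2/x^2\},\qquad\chi_a(x)=\frac a{a^2+x^2}.$$

The sum $\sum_i\phi_a(x_i-y)$ is at most $C$ times the largest number of particles in an interval of length $a$.

**Lemma 2**
There is a constant $C_1\ge2$ such that the following holds for $a\ge2$, $a'=a+C_1\log a$, all $y$, and all wall positions $M\ge L$.

(a) For $g=\phi_a$ and for $g=a\chi_a$, $\ \mathsf E[g(Y-y)]\le(a'/a)\,g(x-y)$.

(b) If $a\le\nu$, then $\mathsf E[\phi_a(Y-y)]\le(1-c/a)\,\phi_{a'}(x-y)$.

**Proof:** (a) Both functions satisfy $\phi_a/2\le g\le\phi_a$. For $|z|\le(a+|x|)/2$ they satisfy

$$|g(x+z)-g(x)|\le C\phi_a(x)\,|z|/(a+|x|).$$

The remaining $z$ contribute at most $C\phi_a(x)/a+C(a+|x|)^{-2}\int g\le C\phi_a(x)/a$ to $\mathsf E|g(x+Z)-g(x)|$. This expectation is therefore at most $Cg(x)\log a/a$. It remains to note that the density (5) is at most $3q(z-x)$.

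(b) For $|x-y|>a'$, part (a) gives the bound $(a/a')\phi_{a'}(x-y)$. Otherwise $\phi_{a'}(x-y)=1$. A jump towards the origin of length between $4a'$ and $5a'$ then has probability at least $c/a$ and makes $\phi_a(Y-y)\le1/9$. □

By Lemmas 1 and 2(a), if $I\subset[y-a,y+a]$ and $n\le a/\log a$, then $N_t(I)$ obeys (4) with

$$\mu=C\sum_i\phi_a(x_i(t-n)-y). \tag{6}$$

### 3.3 A Single Particle in Front of a Moving Wall

For $x\ge w$, the *lazy step* moves from $x$ to $x+Z$ if $x+Z>w$, and stays at $x$ otherwise. Its probability of ending above $y\ge w$ is

- $\mathsf P\{Z>y-x\}\le1/2$ if $x\le y$;
- $1-\mathsf P\{w<x+Z\le y\}\ge1/2$ if $x>y$.

Its quantile function $Q(w,x,\cdot)$ is therefore nondecreasing in both $w$ and $x$.

Put $\delta=\varepsilon/10$. For $b\in[\delta/2,\delta]$ define

$$v=\frac1\pi\int_0^1\!\!\int_1^\infty\frac{x^{-b}-z^{-b}}{(z-x)^2}\,dz\,dx .$$

Since $x^{-b}-z^{-b}\le b\,x^{-1/2}\log(z/x)$, we have $0<v\le Cb\le1$ with an absolute constant $C$, if $\varepsilon$ is small. The *reference chain* is

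$$X(j+1)=\big(Q(0,X(j),U_j)-v\big)^+$$

with independent uniform variables $U_j$. It describes the distance to a wall that advances at speed $v$. This speed makes the measure $x^{-b}dx$ almost invariant.

**Lemma 3**
For $h\ge C$, $x\ge0$ and $1\le y\le h$, uniformly in $b$,

$$\frac{c\,\phi_h(x)}{\log^8h}\Big(\frac yh\Big)^{1-b}\le\mathsf P_x\{X(h)\le y\}\le C\Big(\frac y{\max\{x,\;h/\log^2h\}}\Big)^{1-b}.$$

**Proof:** For the distribution function $F$ of a measure on $[0,\infty)$, put $\mathcal TF(y)=\int\mathsf P_x\{X(1)\le y\}\,dF(x)$. The integrand is nonincreasing in $x$, so $\mathcal T$ preserves pointwise order. Let $G(y)=y^{1-b}/(1-b)$. Then $\mathcal TG(y)=G(y+v)-J(y+v)$, where

$$J(a)=\int_0^a\!\!\int_a^\infty(x^{-b}-z^{-b})\,q(z-x)\,dz\,dx .$$

Replacing $q(z)$ by $1/(\pi z^2)$ turns $J(a)$ into $va^{-b}$, so $J(a)\le va^{-b}$. Using $x^{-b}-z^{-b}\le x^{-b}(z-x)/a$, we get for $a\ge1$

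$$va^{-b}-J(a)\le\frac1a\int_0^ax^{-b}\log\big(1+(a-x)^{-2}\big)\,dx\le\frac Ca .$$

For $v\le a\le1$ the left side is at most 1. Moreover $0\le G(y+v)-G(y)-v(y+v)^{-b}\le C/(1+y)$. Together these give

$$G(y)\le\mathcal TG(y)\le G(y)+C/(1+y).$$

The unit mass at 0 satisfies $\mathcal T1(y)\le1-c/(1+y)$. Hence $\mathcal T(G+C')\le G+C'$ for a large constant $C'$, and $\mathcal T^jG\le G+C'$ for all $j$.

*Upper bound.* By monotonicity, $G(x)\,\mathsf P_x\{X(j)\le y\}\le\mathcal T^jG(y)$. So this probability is at most $C(y/x)^{1-b}$ for all $j\ge0$ and $y\ge1$. Within $h$ steps the chain exceeds $h/\log^2h$, except with probability $e^{-c\log^2h}\le C/h$. Applying the same estimate from that moment proves the upper bound, in fact for all $y\ge1$.

*Lower bound.* Let $R=h\log^2h$, $G_R=\min\{G,G(R)\}$ and $\kappa=C\log R/R$. For $y\le R$,

$$\mathcal TG(y)-\mathcal TG_R(y)\le R^{-b}\Big((y+1-R)^++\int_0^{y+1}\mathsf P\{Z>R-z\}\,dz\Big)\le\kappa\,(G(y)+1).$$

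Thus $\mathcal TG_R+\kappa\ge(1-\kappa)G_R$ on $[0,R]$, and by monotonicity in $y$ everywhere. Since $h\kappa\to0$, iteration gives $\mathcal T^hG_R(y)\ge G(y)/2$ for $1\le y\le R$. By the upper bound, starting points below $h/\log^3h$ contribute at most $G(y)/4$. Monotonicity in $x$ now yields

$$\mathsf P_x\{X(h)\le y\}\ge\tfrac14(y/R)^{1-b}\qquad\text{for }x\le h/\log^3h. \tag{7}$$

For general $x$, let $P$ be the probability of visiting $[0,h/\log^4h]$ within $j=\lfloor h/\log^2h\rfloor$ steps. With probability at least $1/2$ the chain stays below $x+h$ during these steps. While it does, each step enters the interval with probability at least $p=c\,h/((x+h)^2\log^4h)$. Hence $P\ge jp\,(1/2-P)$, so that $P\ge c\,\phi_h(x)/\log^6h$. Apply (7) to the remaining time, which is at least $h/2$. □

To compare the particles with reference chains, let $w_j=-M_j$ and generate (5) as follows. Draw a uniform $U_{i,j}$ and put $\tilde x=Q(w_j,x_i(j),U_{i,j})$. If $\tilde x\ne x_i(j)$ and $\tilde x<M_j$, move to $\tilde x$. Otherwise make a fresh step according to (5), and call its displacement a *correction*. A correction occurs with probability $1-p_j(x_i(j))$ and has density at most $3q$. Moreover $\tilde x-x_i(j)\le Z_{i,j}^+$, where $Z_{i,j}$ is the Cauchy quantile of $U_{i,j}$.

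Fix a time $t_0$ and a line $z_j=z_{t_0}+v(j-t_0)$. Start reference chains $X_i$ at time $t_0$ from $(x_i(t_0)-z_{t_0})^+$ and drive them by the $U_{i,j}$. Given the past at $t_0$, they are independent. Let $\Xi_i(j)$ be the total length of the corrections of particle $i$ between times $t_0$ and $j$.

**Lemma 4**
(a) If $w_j\le z_j$ for $t_0\le j<t_1$, then $x_i(t_1)\le z_{t_1}+X_i(t_1)+\Xi_i(t_1)$.

(b) If $w_j\ge z_j$ for $t_0\le j\le t_1$, and particle $i$ has $\tilde x<M_j$ in all these steps, then $x_i(t_1)\ge z_{t_1}+X_i(t_1)-\Xi_i(t_1)$.

**Proof:** Use induction on $j$. In (a), monotonicity and translation equivariance of $Q$ give

$$\tilde x\le Q(z_j+\Xi_i,\;z_j+\Xi_i+X_i,\;U_{i,j})=z_j+\Xi_i+Q(0,X_i,U_{i,j}).$$

The new position exceeds $\tilde x$ by at most the length of the correction. Part (b) is symmetric, with $-\Xi_i$ in place of $\Xi_i$. There the case $X_i(j+1)=0$ is covered by $x_i(j+1)\ge w_{j+1}\ge z_{j+1}$. □

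### 3.4 Crowding at All Scales

Put $r_0=\lceil\nu^{\delta/32}\rceil$, and for $r\ge r_0$ let

$$\beta(r)=r^{1-\delta}\exp\big((\log r)^{3/4}\big),\qquad B(r)=A\,\frac{\beta(r)}{\beta(r_0)},\qquad B^*(r)=B(4r^{1+\delta/4}).$$

On $[r_0,\infty)$ the function $B(r)/r^{1-\delta}$ increases, whereas $B(r)/r^{1-\delta/2}$ and $B^*(r)/r^{1-\delta/4}$ decrease. In particular, $B(r)\ge A(r/r_0)^{1-\delta}\ge r^{1-\delta}$.

**Lemma 5**
If $x(0)$ is spread then, except with negligible probability, the following hold for all $t\le\ell^2$ and all integers $r\ge r_0$.

- (P1) Every interval of length $r_0^4$ contains at most $A$ particles.
- (P2) For each wall, at most $B(r)$ particles are within distance $r$ of it.
- (P3) Every interval of length $r$ contains at most $B^*(r)$ particles.

**Proof:** Only $r\le\ell^{1+2\delta}$ matters, since otherwise $B(r)\ge\ell$. Order the assertions by $t$, then by their number, then by $r$. It suffices to show that each is the *first* to fail with negligible probability. Note that (4) is negligible if $m\ge cA$ and $\mu\le m/10$.

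A particle at distance $d$ from a wall contributes at most $\min\{1,1/d\}$ to $H_t$ through that wall. By (P2) and dyadic summation, the contributions with $d>r_0$ total at most $CA/r_0$. In particular,

$$H_j\le CA\quad\text{before the first failure.} \tag{8}$$

*Step 1: early times.* For (P1), set $r=r_0^4$. If $t\le r^{1+\delta/2}+\nu$, apply (6) from time 0 with $a=r^{1+\delta}+\nu^2$. This gives

$$\mu\le C\big(\sqrt\nu+r^{1+\delta}\ell^{-\varepsilon/2}\big), \tag{9}$$

which is $o(A)$ for (P1) and $o(B(r))$ in general. From now on, $t>r^{1+\delta/2}+\nu$.

*Step 2: assertion (P1).* Let $r=r_0^4$ and $I=[y-r,y+r]$ with $y$ an integer. Put $n=\lfloor\nu\rfloor$, $\rho=n/\log^2n$ and $a=n\log^2n$. Condition on the past at time $t-n$, and call that time 0.

First consider *deterministic* walls $M_0\ge\dots\ge M_n\ge L$ and one particle, started at $x_0$ and moving by (5). If its step from time $j$ ends at $z$ with $|z|>M_{j+1}$, kill it. Otherwise mark it with probability $1-p_{j+1}(z)/p_j(z)$. This probability is at most $3\,\mathsf P\{M_{j+1}\le|z+Z|<M_j\}$. Since $q*q\le2q$, marking is at most six times as likely as killing in each step. Summing over the steps,

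$$\mathsf P\{\text{ever marked}\}\le6\,\mathsf P\{\text{killed}\}. \tag{10}$$

For $|z|<M_{j+1}$, the transition density for surviving unmarked is

$$\frac{q(z-x)}{p_j(x)}\cdot\frac{p_{j+1}(z)}{p_j(z)} .$$

Apply Lemma 2(a) to a step from $z$. It shows that this kernel maps a density bounded by $p_j\,\phi_a(\cdot-x_0)$ to one bounded by $(a'/a)\,p_{j+1}\,\phi_a(\cdot-x_0)$.

Paths whose step from time $j$ has length at least $\rho$ have, at time $j+1$, density at most

$$\rho^{-2}\,\mathsf E[\phi_a(x(j)-z);\text{alive}]\le C\rho^{-2}\phi_a(z-x_0).$$

Propagate these densities to time $n$ and sum over $j$. Paths with no such step have probability at most $e^{-c\log^2n}$. They can reach $I$ only if $|x_0-y|\le n^2$, in which case $\phi_a(x_0-y)\ge n^{-2}$. Consequently

$$\mathsf P\{\text{alive, never marked, in }I\text{ at time }n\}\le u(x_0):=\frac{Cr\log^4n}{n}\,\phi_a(x_0-y).$$

By (P3), $\sum_iu(x_i(0))\le CA\,r\,n^{-\delta/4}\log^6n=o(\nu)$. By (10),

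$$\mathsf E\big[(7/6)^{1\{x(n)\in I\}};\text{alive}\big]\le1+u(x_0)/6 .$$

So for any subset of the particles, moving independently between deterministic walls,

$$\mathsf P\{\text{all survive and at least }m\text{ end in }I\}\le(6/7)^me^{o(\nu)}. \tag{11}$$

Return to the true process, with each particle driven by its own random numbers. Call a particle a *leader* if it attains $\|x(j)\|_\infty$ for some $1\le j\le n$. There are at most $n$ leaders. Choose an independent uniformly random subset $\mathcal S$ of the particles. Let $M^{\mathcal S}_j$ be the walls obtained by running only the particles of $\mathcal S$, starting from $M_0$. Given $\mathcal S$ and the random numbers of its members, (11) applies to the other particles moving between the walls $M^{\mathcal S}_j$.

Suppose that $N_n(I)>A$. With probability at least $2^{-n-1}$, the set $\mathcal S$ contains all leaders and omits at least $(A-n)/2$ of the particles in $I$. In that case $M^{\mathcal S}_j=M_j$ for all $j$, by induction, and the event in (11) occurs. Hence

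$$\mathsf P\{N_n(I)>A\}\le2^{n+1}(6/7)^{(A-n)/2}e^{o(\nu)},$$

which is negligible because $A/\nu\to\infty$.

*Step 3: assertion (P2).* For $r\le r_0^4$ it follows from (P1). Let $r>r_0^4$, and by symmetry consider the left wall. We show that a crowd at scale $r$ forces the wall to have been slow, and that a slow wall cannot have formed the crowd. Put

$$\sigma=\log r,\quad\Lambda=e^{\sqrt\sigma},\quad n=\lceil\Lambda r\rceil,\quad a=\Lambda^2r,\quad r'=\lceil r^{3/4}\rceil,$$

$$b=\delta-0.76\,\sigma^{-1/4},\qquad\vartheta=0.01\,\sigma^{-1/4}.$$

The concavity of $\sigma^{3/4}$ and the inequality $4(1-(3/4)^{3/4})>0.77$ give

$$B(x)\le B(r)(x/r)^{1-b-\vartheta}\quad(x\ge r),\qquad B(r')\le2B(r)\,r^{-(1-b+\vartheta)/4}. \tag{12}$$

Call a particle *spoiled* if its corrections during $[t-2n,t]$ have total length above $r'$. The number of spoiled particles is at most the sum of $\min\{|\xi|/r',1\}$ over all corrections $\xi$. By (8), the conditional means total at most $CAn\log r/r'=A\,r^{1/4+o(1)}$. Since $B(r')\ge A\,r^{(1-\delta)/2}$, we may assume that at most $B(r')$ particles are spoiled.

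Fix the value of $y=\lfloor w_t\rfloor$ and let $I=[y,y+r+1]$. Failure of (P2) implies $N_t(I)>B(r)$. We claim that, up to negligible probability, a first failure also implies

$$w_j\ge y-3r-v(t-j)\qquad\text{for }t-n\le j\le t. \tag{13}$$

Suppose (13) is violated at time $j_0$. Put $z_j=y-r-v(t-j)$ and $t_0=j_0-r$. The wall is monotone and $v\le1$, so $w_j<z_j$ on $[t_0,j_0]$. Let $t_1\le t$ be the first later time with $w_{t_1}\ge z_{t_1}$. Then $r\le t_1-t_0\le2n$. By a union bound, $t_0$ and $t_1$ may be regarded as fixed.

Since $N_t(I)>B(r)$, by (6) we may assume that $\sum_i\phi_a(x_i(t_0)-y)\ge cB(r)$. The reference chains for the line $z_j$ start from $X_i(t_0)\le|x_i(t_0)-y|+3n$. Therefore

$$\phi_{t_1-t_0}(X_i(t_0))\ge\tfrac14\Lambda^{-4}\phi_a(x_i(t_0)-y).$$

By Lemma 3 and (12), the expected number of chains with $X_i(t_1)\le r'$ is at least

$$\Lambda^{-6}B(r)\,r^{-(1-b)/4}\ge\tfrac12\exp\big(\sigma^{3/4}/400-6\sqrt\sigma\big)\,B(r')\ge8B(r').$$

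The chains are independent, so at least $4B(r')$ of them have this property, except with negligible probability. By Lemma 4(a), at least $3B(r')>B(2r')$ unspoiled particles then lie within $2r'$ of the wall at time $t_1$. Since $t_1\le t$ and $r_0\le2r'<r$, an earlier assertion has failed. This proves the claim.

Now assume (13). Use the line $z_j=y-3r-v(t-j)$ from time $t-n$. Put $d_i=x_i(t-n)-w_{t-n}$ and $D=\Lambda^5r$, and note that $|y-w_{t-n}|\le2n$. Every unspoiled particle in $I$ at time $t$ belongs to one of three classes, which we bound using (P2) at time $t-n$.

1. Particles with $d_i>D$. For those that end in $I$, (6) gives
$$\mu\le CB(D)\,a^2/D^2\le CB(r)/\Lambda .$$

2. Particles with $d_i\le D$ and $\sum_jZ_{i,j}^+\ge L/2$, the sum running over the $n$ steps. These events are independent, and
$$\mu\le CB(D)\,n\log L/L\le B(r)\,\ell^{2\delta-\varepsilon+o(1)} .$$

3. The rest. They start below 0 and always have $\tilde x\le L/2+r'<L$, so Lemma 4(b) applies and forces $X_i(t)\le6r$. We have $X_i(t-n)\ge d_i$. With $\rho=n/\log^2n\ge r\sqrt\Lambda$, Lemma 3 and (12) bound the expected number of such chains by
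$$C\sum_{j\ge0}B(2^j\rho)\Big(\frac r{2^j\rho}\Big)^{1-b}\le\frac{CB(r)}\vartheta\Big(\frac r\rho\Big)^{\vartheta}\le CB(r)\,\sigma^{1/4}e^{-\sigma^{1/4}/200}.$$

All three bounds are $o(B(r))$. By (4), each class contributes at most $B(r)/4$, except with negligible probability. The spoiled particles number at most $B(r')\le B(r)/4$. Hence $N_t(I)\le B(r)$.

*Step 4: assertion (P3).* The interval lies in $I=[y-r,y+r]$ for an integer $y$. Put $D=r^{1+\delta/4}$ and $n=\lceil r^{1+\delta/8}\rceil$. If $M_t-|y|\le D$, then (P2) at time $t$ gives the claim.

Otherwise both walls have been farther than $D$ from $y$ at all times up to $t$. For $r\le a\le2n$ we then have

$$\mathsf E[\chi_a(Y-y)]\le\Big(1+\frac CD\Big)\chi_{a+1}(x-y)+\frac{C\log D}{D^2}\,\phi_D(x-y).$$

For $|x-y|\le D/2$, this follows from the identity $\chi_a*q=\chi_{a+1}$ and from $p_j(x)\ge1-C/D$. For $|x-y|>D/2$, it follows from Lemma 2(a), because $\chi_a\le\chi_{a+1}$ there. So Lemma 1 applies to

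$$g_j=2r\Big(1+\frac{C'\log D}D\Big)^j\Big(\chi_{r+j}+\frac{Cj\log D}{D^2}\,\phi_D\Big)(\cdot-y).$$

Since $n\log D\le D$, assertion (P3) at time $t-n$ gives

$$\mu\le Cr\Big(\frac{B^*(n)}n+\frac{B^*(D)}D\Big)\le CB^*(r)\,(r/n)^{\delta/4}=o(B^*(r)).\qquad\square$$

### 3.5 The Success Probability

Lemma 5 gives $H_t=O(\omega\nu)$, which is slightly too weak. Part (b) of Lemma 2 supplies the missing factor.

**Proof of Theorem 3:** The bound on unit intervals follows from (P1). Let $y$ be an integer, $a_0=\omega^2+1$ and $I=[y,y+a_0]$. Put $a_{j+1}=a_j+C_1\log a_j$, and let $n$ be the first index with $a_n\ge r_0$. Then

$$\sum_{j<n}\frac1{a_j}\ge\frac1{C_1}\int_{a_0}^{r_0}\frac{da}{a\log a}\ge c\,\omega .$$

By Lemma 2(b), Lemma 1 applies to $g_j=\phi_{a_j}(\cdot-y)\prod_{i<j}(1-c/a_i)$. For $t\ge n$, assertion (P1) at time $t-n$ gives $\mu\le CAe^{-c\omega}\le\nu e^{-c\omega/2}$. For $t<n$, (9) gives the smaller value $\mu\le C\sqrt\nu$.

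By (4), the event $N_t(I)\ge\nu/\sqrt\omega$ then has probability at most $\exp(-c\,\nu\sqrt\omega)$, which is negligible. Splitting the distances to each wall at $\omega^2$ and at $r_0$, we obtain

$$H_t\le2\big(\nu/\sqrt\omega+A/\omega^2+CA/r_0\big)\le C\nu/\sqrt\omega .\qquad\square$$

## 4 Implications for the Choice of the Tail Index

Theorem 1 rules out Student components with tails lighter than Cauchy. It remains to ask whether a better rule, or heavier tails, could improve on Theorem 2.

**Theorem 4**
Let $Z$ have independent Student components with fixed $0<s\le1$ degrees of freedom. If $T=o(\ell^{(3-s)/2}/\log\ell)$, then $\mathsf P\{f(\theta_T)\le1/4\}\to0$ under every step size rule.

**Proof:** Let $s=1$. A success requires $|\eta Z_i|<2$ for all $i$. Hence, given the past and $\eta$,

$$\mathsf E\|\theta_{t+1}-\theta_t\|_1\le\ell\,\mathsf E[\min\{\eta|Z_1|,2\}]\,e^{-c(\ell-1)\min\{\eta,1\}}\le C\log\ell .$$

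With probability tending to 1 we have $\|\theta_0\|_1\ge0.4\,\ell$, whereas $f(\theta_T)\le1/4$ implies $\|\theta_T\|_1\le\ell/4$. Markov's inequality gives the claim.

Let $s<1$, and consider the cautious EA. Give an accepted step the *weight* $\eta^s$. By (2), each weight is at most $C\log\ell/\ell$. Put $a=\ell^{-1/2}$ and $m=\lceil\log^2\ell\rceil$. Group the accepted steps into consecutive blocks, closing a block as soon as its weight reaches $\gamma a^s$, where $\gamma$ is a small constant. No block weighs more than $2\gamma a^s$.

Consider a cell $J=[ja,(j+1)a]\subset[0,1]$ that lies below the value of $f$ at the end of some block. By (1), in each step of that block each coordinate lands in the middle third of $J$ with probability at least $c\,a\eta^s$. Since $\ell a^{1+s}=\ell^{(1-s)/2}$, at least $m$ distinct coordinates do so, except with negligible probability.

Follow the first $m$ of them from their arrival to the end of the next block. If all of them leave $J$, then the sum of $\min\{3|\xi|/a,1\}$ over their displacements $\xi$ is at least $m$. By (1) and (2), each term has conditional mean at most $C(\eta/a)^s$. These means total at most $4C\gamma m\le m/10$ for small $\gamma$. By (4), one of the coordinates stays in $J$, except with negligible probability.

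Thus no block after the first lowers $f$ by more than $2a$. The same holds for the first block, since up to negligible probability $\theta_0$ has $m$ coordinates in the middle third of every cell. Reaching $f\le1/4$ therefore takes at least $c/a$ complete blocks, each with at least $c\,a^s\ell/\log\ell$ steps. □

Consider the infimum of all $\alpha$ for which some rule reaches $f\le1/4$ within $\ell^\alpha$ iterations with probability tending to 1. Theorems 1, 2 and 4 give the following values.

| Mutation distribution | Exponent |
|---|---|
| Gaussian, spherical Student, spherical Cauchy | $\infty$ |
| Independent Student components, $s>1$ | $\infty$ |
| Independent Cauchy components, $s=1$ | $1$ |
| Independent Student components, $0<s<1$ | at least $(3-s)/2$ |

## 5 Conclusions

The preference for Gaussian mutations in local search cannot be extended from the Euclidean norm to all norms. On the maximum norm, from a uniform start, no control of a single step size makes the Gaussian or spherical Cauchy (1+1)–EA polynomial. Nonspherical Cauchy mutations achieve the best possible exponent with an elementary rule. Since the function is convex, this advantage does not come from escaping local minima.

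The results are asymptotic, and the proof of Theorem 2 applies only in very large dimension. It also relies on the faces of the cube being aligned with the mutation axes. Populations, comma selection and covariance adaptation are not covered. The exponents in Theorem 1, and in Theorem 4 for $s<1$, are not claimed to be sharp.
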